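# EXISTENCE AND SENSITIVITY FOR GENERAL VARIATIONAL INEQUALITIES: THE CRITICAL ANGLE OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study Noor's general variational inequality for two strongly monotone Lipschitz operators and a nonempty closed convex set $K$ in a real Hilbert space $H$ of dimension at least two. The constants of the operators determine an angle $\theta<\pi$, and the classical contraction argument needs $\theta<\pi/2$. We attach to $K$ an angle $\omega(K)\in[0,\pi/2]$, equal to $\pi/2$ for unbounded sets, and prove that the solution set is nonempty and compact if $\theta+\omega(K)<\pi$. For bounded sets satisfying this condition uniformly, the solution set is upper semicontinuous under pointwise perturbations of the operators and Hausdorff perturbations of the set, and one of its components persists. The bound is sharp for every $K\ne H$: if $\theta+\omega(K)>\pi$, some operators with the given constants have either no solution or a unique but unstable one. The case of equality is not treated. We characterize the sets with $\omega(K)=0$ and compute the angle of an ellipsoid.

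**Key words:** General variational inequalities, Sensitivity analysis, Operator angle, Measure of noncompactness, Essential maps, Complementarity problems.

**AMS subject classifications:** 47J20, 49J40, 49K40, 47H08, 52A07, 90C31.

## 1. INTRODUCTION

A general variational inequality involves two operators: $T$ plays the role of a force, and $g$ carries the unknown into the constraint set $K$. Noor [14] gave an existence theorem (Theorem 3.1 there) and a sensitivity theorem (Theorem 4.1 there) for strongly monotone Lipschitz operators. Let $\alpha,\sigma$ be the monotonicity constants of $T,g$, let $\beta,\delta$ be their Lipschitz constants, and put

$$\theta=\arccos(\alpha/\beta)+\arccos(\sigma/\delta).$$

The proofs of both theorems use smallness conditions which imply $\theta<\pi/2$. The existence theorem is stated without such a condition, and in that form it is false (see Theorem 3.2 and Remark 3.1 below). We ask how large $\theta$ may be for a given set $K$.

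Later work has mainly followed two lines. The first requires $Tg^{-1}$ to be strongly monotone; see Anh, Hai and Manh [2, Theorem 2.2] and Wachsmuth [19]. In terms of the four constants, this again means $\theta<\pi/2$. The sensitivity results of Dafermos [6], Yen [20], and Mordukhovich and Nghia [13] also rest on global or local strong monotonicity. The second line uses finite dimension or weak continuity; see Hartman and Stampacchia [10], Pang and Yao [16], and Amini-Harandi and László [1]. Boundedness of $K$ does not replace these assumptions, since a continuous affine variational inequality on a Hilbert ball may have no solution [7]. Ricceri [17] obtained solutions for certain smooth nonmonotone operators on sufficiently small balls.

We show that, for $K\neq H$ and $\dim H\ge2$, the critical value of $\theta$ for existence together with stability is $\pi-\omega(K)$, where $\omega(K)$ depends only on the geometry of $K$.

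- Below this value solutions exist, with no compactness, weak continuity or monotonicity of $Tg^{-1}$ assumed (Theorem 3.1). They are also stable (Theorem 4.1 for bounded sets, Remark 4.1 for unbounded ones).
- Above it, existence can fail on every unbounded set (Theorem 3.2), and stability can fail on every bounded set (Theorem 4.2). On ellipsoids, existence can fail too (Theorem 5.3).
- Existence and stability hold for all constants exactly when $K$ is a Hausdorff limit of bounded convex sets of revolution with finite-dimensional axis (Corollary 5.1). Balls are the simplest example.

There is no gain over the classical range when $\omega(K)=\pi/2$, and uniqueness is in general lost when $\theta>\pi/2$.

Several tools are borrowed. Angles of operators go back to Gustafson [9]. Conditions that angles sum to less than $\pi$, and homotopy arguments based on them, are known in feedback theory [4, 5]. In that framework the normal cone operator has angle $\pi/2$ even for a ball. Our new step is to measure its angle only along weakly convergent sequences. We combine this with the $0$-epi maps of Furi, Martelli and Vignoli [8], a perturbation argument of Väth [18], and Kinoshita's idea of essential components [12].

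Section 2 contains the formulation and the basic lemmas. Sections 3 and 4 treat existence and sensitivity, and Section 5 treats particular classes of sets.

## 2. VARIATIONAL INEQUALITY FORMULATION

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $K\subset H$ is nonempty, closed and convex. We write $P_K$ for the projection and $N_K(x)$ for the normal cone, which is empty if $x\notin K$. Thus $n\in N_K(x)$ if and only if $x=P_K(x+n)$. For standard convex analysis we refer to [3].

**Definition 2.1:** For $0<\alpha\le\beta$, the class $\mathcal M(\alpha,\beta)$ consists of the operators $T:H\to H$ with

$$\langle Tu-Tv,u-v\rangle\ge\alpha\|u-v\|^2,\qquad \|Tu-Tv\|\le\beta\|u-v\|\qquad(u,v\in H).$$

This class is convex, and its members are bijections with Lipschitz inverses. Given $T\in\mathcal M(\alpha,\beta)$ and $g\in\mathcal M(\sigma,\delta)$, we seek $u\in H$ with

$$g(u)\in K,\qquad \langle Tu,g(v)-g(u)\rangle\ge0\quad\text{whenever } g(v)\in K.\tag{2.1}$$

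Equivalently, $-Tu\in N_K(g(u))$. The solution set is denoted by $S(T,g,K)$. We put

$$\theta_1=\arccos(\alpha/\beta),\qquad\theta_2=\arccos(\sigma/\delta),\qquad\theta=\theta_1+\theta_2 .$$

**Remark 2.1:** Let $k_0=\sqrt{1-2\sigma+\delta^2}$. The conditions used in [14] are $\beta k_0<\alpha$ for existence and $2k_0+\sqrt{1-2\alpha\rho+\beta^2\rho^2}<1$ for sensitivity. Since $k_0\ge\sin\theta_2$ and the last root is at least $\sin\theta_1$, each condition implies $\theta<\pi/2$.

**Remark 2.2:** For $a,b>0$, replacing $T(u),g(u)$ by $aT(bu),g(bu)$ divides the solution set by $b$. In constructing examples it is therefore enough to obtain operators whose ratios of monotonicity constant to Lipschitz constant are at least $\cos\theta_1$ and $\cos\theta_2$.

We shall use the following notation for the failure of strong convergence. Given finitely many bounded sequences, pass to a subsequence along which each converges weakly, say $a_k\rightharpoonup a$, $b_k\rightharpoonup b$, and all the limits

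$$\langle[a_k],[b_k]\rangle:=\lim\langle a_k-a,b_k-b\rangle=\lim\langle a_k,b_k-b\rangle$$

exist. These limits define a semi-inner product on the span of the sequences. The class $[a_k]$ in the Euclidean quotient space is called the *defect* of $(a_k)$. It depends linearly on the sequence and vanishes exactly when the sequence converges strongly. The inner products are unchanged on further subsequences. Moreover,

$$\|[a_k]\|\le\liminf\|a_k-c\|\qquad\text{for every fixed } c.\tag{2.2}$$

Whenever defects occur, such a subsequence is understood. The same notation is used in $W=H\times H$.

**Definition 2.2:** If $K$ is bounded, its *essential angle* $\omega(K)$ is the least $\omega\in[0,\pi/2]$ such that

$$\langle[x_k],[n_k]\rangle\ge\cos\omega\,\|[x_k]\|\,\|[n_k]\|\tag{2.3}$$

for all bounded sequences with $n_k\in N_K(x_k)$. If $K$ is unbounded, we set $\omega(K)=\pi/2$.

The value $\omega=\pi/2$ always satisfies (2.3). To see this, let $j\to\infty$ and then $k\to\infty$ in $\langle x_k-x_j,n_k-n_j\rangle\ge0$.

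Let $\mathcal P(\omega)$ be the class of nonexpansive maps $P:H\to H$ such that, for every bounded sequence $(z_k)$, the defects $\zeta=[z_k]$ and $\xi=[Pz_k]$ satisfy

$$\langle\xi,\zeta-\xi\rangle\ge\cos\omega\,\|\xi\|\,\|\zeta-\xi\|.\tag{2.4}$$

For bounded $K$, we have $P_K\in\mathcal P(\omega)$ if and only if $\omega(K)\le\omega$.

**Lemma 2.1:** *For $\omega\in[0,\pi/2]$, the class $\mathcal P(\omega)$ contains the zero map, is convex, and is closed under uniform convergence on bounded sets.*

**Proof:** The first assertion is clear. The parallelogram spanned by $\xi$ and $\zeta-\xi$ has area $\|\zeta\|\operatorname{dist}(\xi,\mathbb R\zeta)$. Hence (2.4) is equivalent to the two inequalities

$$\langle\xi,\zeta-\xi\rangle\ge0,\qquad \sin\omega\,\langle\xi,\zeta-\xi\rangle\ge\cos\omega\,\|\zeta\|\operatorname{dist}(\xi,\mathbb R\zeta).$$

For fixed $\zeta$, the left sides are concave in $\xi$ and the right sides are convex. So the set of such $\xi$ is convex, and $\mathcal P(\omega)$ is convex by linearity of defects.

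Finally, (2.2) gives $\|[P_jz_k]-[Pz_k]\|\le\sup_k\|P_jz_k-Pz_k\|$. Thus (2.4) passes to limits that are uniform on bounded sets. ∎

**Lemma 2.2:** *Let $T_k\in\mathcal M(\alpha,\beta)$ converge pointwise, and let $(u_k)$ be bounded. Then*

$$\langle[T_ku_k],[u_k]\rangle\ge\alpha\|[u_k]\|^2,\qquad\|[T_ku_k]\|\le\beta\|[u_k]\|.$$

**Proof:** Let $u_k\rightharpoonup u$. Since $T_ku$ converges strongly, $d_k=T_ku_k-T_ku$ has the same defect as $T_ku_k$. Pass to the limit in $\langle d_k,u_k-u\rangle\ge\alpha\|u_k-u\|^2$ and in $\|d_k\|\le\beta\|u_k-u\|$, using (2.2). ∎

The next lemma records the classical case; compare [2, Theorem 2.2] and, for the error bound, [15].

**Lemma 2.3:** *If $\theta<\pi/2$, then (2.1) has a unique solution $u$, and for all $v\in H$,*

$$\|v-u\|\le\frac{\beta+\delta}{\alpha\sigma\cos\theta}\,\|g(v)-P_K[g(v)-Tv]\|.\tag{2.5}$$

**Proof:** For any $u\ne v$, the vectors $a=Tv-Tu$ and $b=g(v)-g(u)$ make angles at most $\theta_1$ and $\theta_2$ with $v-u$. Hence

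$$\langle a,b\rangle\ge\alpha\sigma\cos\theta\,\|v-u\|^2.$$

So $Tg^{-1}$ is strongly monotone and Lipschitz, and its variational inequality on $K$ is uniquely solvable.

Let $u$ be the solution of (2.1), and put $r=g(v)-P_K[g(v)-Tv]$. Then $r-Tv\in N_K(g(v)-r)$, and monotonicity of $N_K$ gives $\langle r-a,b-r\rangle\ge0$. Thus $\langle a,b\rangle\le\|r\|(\|a\|+\|b\|)$, which yields (2.5). ∎

## 3. EXISTENCE THEORY

**Theorem 3.1:** *Let $T\in\mathcal M(\alpha,\beta)$ and $g\in\mathcal M(\sigma,\delta)$. If*

$$\theta+\omega(K)<\pi,\tag{3.1}$$

*then $S(T,g,K)$ is nonempty and compact.*

For the proof, fix $\omega\in[0,\pi/2]$ with $\theta+\omega<\pi$. Let $\mathcal A$ be the set of maps $\Psi:W\to W$ of the form

$$\Psi(u,z)=\big(g(u)-Pz,\ Tu+z-Pz\big),\tag{3.2}$$

where $T\in\mathcal M(\alpha,\beta)$, $g\in\mathcal M(\sigma,\delta)$ and $P\in\mathcal P(\omega)$. This is a two-variable form of the normal map; compare [16]. For $P=P_K$, the zeros of $\Psi$ are exactly the points $(u,g(u)-Tu)$ with $u\in S(T,g,K)$.

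The map $\Psi$ depends affinely on $(T,g,P)$, so $\mathcal A$ is convex by Lemma 2.1. Its members have a common Lipschitz constant. The triple $(\beta I,\delta I,0)$ gives the linear isomorphism

$$\Psi_*(u,z)=(\delta u,\ \beta u+z).$$

For bounded $A\subset W$, let $\chi(A)$ be the infimum of the radii $r$ for which finitely many balls of radius $r$ cover $A$. This measure of noncompactness is subadditive for sums of sets, is unchanged by taking closed convex hulls, and vanishes exactly on relatively compact sets. An $L$-Lipschitz map of $W$ multiplies it by at most $L$.

**Lemma 3.1:** *There is $c>0$ with the following property. Let $\Psi_k\in\mathcal A$ be given by $(T_k,g_k,P_k)$, where $T_k$ and $g_k$ converge pointwise and $P_k$ converges uniformly on bounded sets. Then, for every bounded sequence $(w_k)$ in $W$,*

$$\|[\Psi_kw_k]\|\ge c\,\|[w_k]\|.\tag{3.3}$$

*Moreover, with $c_1=c/\sqrt2$, we have $\chi(\Psi(A))\ge c_1\chi(A)$ for all $\Psi\in\mathcal A$ and all bounded $A$.*

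**Proof:** Write $w_k=(u_k,z_k)$ and $P=\lim P_k$, and put

$$p=[u_k],\quad\tau=[T_ku_k],\quad\gamma=[g_k(u_k)],\quad\xi=[P_kz_k]=[Pz_k],\quad\nu=[z_k]-\xi.$$

We may regard these as vectors in $\mathbb R^5$. By Lemmas 2.1 and 2.2,

$$\begin{gathered}\langle\tau,p\rangle\ge\alpha\|p\|^2,\quad\|\tau\|\le\beta\|p\|,\quad\langle\gamma,p\rangle\ge\sigma\|p\|^2,\quad\|\gamma\|\le\delta\|p\|,\\ \langle\xi,\nu\rangle\ge\cos\omega\,\|\xi\|\|\nu\|.\end{gathered}\tag{3.4}$$

Also,

$$\|[\Psi_kw_k]\|^2=\|\gamma-\xi\|^2+\|\tau+\nu\|^2,\qquad\|[w_k]\|^2=\|p\|^2+\|\xi+\nu\|^2.$$

Suppose five vectors satisfy (3.4) with $\xi=\gamma$ and $\nu=-\tau$. If $p\ne0$, all five are nonzero, and the triangle inequality for angles gives

$$\pi=\angle(\tau,\nu)\le\angle(\tau,p)+\angle(p,\gamma)+\angle(\xi,\nu)\le\theta+\omega<\pi.$$

So $p=0$, and then all five vanish. Thus $\|\gamma-\xi\|^2+\|\tau+\nu\|^2$ has a positive minimum on the unit vectors of the closed cone in $\mathbb R^{25}$ defined by (3.4). Homogeneity gives (3.3).

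If $\chi(A)>r>0$, then $A$ contains a sequence $(w_k)$ with mutual distances at least $r$. Since $\lim_k\lim_j\|w_k-w_j\|^2=2\|[w_k]\|^2$, we have $\|[w_k]\|\ge r/\sqrt2$. By (2.2) and (3.3), a ball containing infinitely many terms $\Psi w_k$ has radius at least $c_1r$. Hence $\chi(\Psi(A))\ge c_1r$. ∎

**Definition 3.1** (compare [8]): Let $U\subset W$ be bounded and open. A continuous map $\Psi$ is *essential on $U$* if it has no zero on $\partial U$, and the equation $\Psi w=h(w)$ has a solution in $U$ for every continuous $h:W\to W$ that has relatively compact range and vanishes outside $U$.

Taking $h=0$ shows that an essential map has a zero in $U$. If $L$ is a linear isomorphism and $w_0\in U$, then $L(\cdot-w_0)$ is essential on $U$. Indeed, $w\mapsto w_0+L^{-1}h(w)$ has a fixed point by Schauder's theorem, and this point cannot lie outside $U$.

The next proof adapts arguments of [8, 18].

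**Lemma 3.2:** *Let $\Psi_0,\Psi_1\in\mathcal A$, and suppose that none of the maps $\Psi_t=(1-t)\Psi_0+t\Psi_1$, $0\le t\le1$, has a zero on $\partial U$. If $\Psi_0$ is essential on $U$, so is $\Psi_1$.*

**Proof:** By subdividing $[0,1]$, it suffices to pass from an essential $\Psi_s$ to $\Psi_t$ when $G=\Psi_s-\Psi_t$ has Lipschitz constant at most $c_1/2$. Let $h$ be as in Definition 3.1. The set

$$Z=\{w\in\overline U:\ \Psi_sw=\mu Gw+h(w)\text{ for some }\mu\in[0,1]\}$$

is closed and does not meet $\partial U$. Choose a continuous $\kappa:W\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $U$, and put $F=\kappa G+h$. Then $F$ vanishes outside $U$, and $\chi(F(A))\le\frac{c_1}2\chi(A)$ for $A\subset U$.

Define

$$C_0=\overline{\operatorname{conv}}\big(\{0\}\cup F(U)\big),\qquad C_{j+1}=\overline{\operatorname{conv}}\big(\{0\}\cup F(U\cap\Psi_s^{-1}(C_j))\big).$$

These sets decrease. By Lemma 3.1, $\chi(U\cap\Psi_s^{-1}(C_j))\le\chi(C_j)/c_1$, so $\chi(C_{j+1})\le\chi(C_j)/2$. Hence $C=\bigcap_jC_j$ is compact and convex, and it contains $0$.

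The map $P_CF$ has relatively compact range and vanishes outside $U$. So some $w\in U$ satisfies $\Psi_sw=P_CF(w)$. As $\Psi_sw\in C_j$ for every $j$, we get $F(w)\in C$, and therefore $\Psi_sw=F(w)$. It follows that $w\in Z$, so $\kappa(w)=1$ and $\Psi_tw=h(w)$. ∎

**Proof of Theorem 3.1:** If $K$ is unbounded, then $\theta<\pi/2$ and Lemma 2.3 applies. Let $K$ be bounded, take $\omega=\omega(K)$, and let $\Psi$ correspond to $(T,g,P_K)$.

**Existence:** The segment from $\Psi_*$ to $\Psi$ corresponds to

$$T_t=(1-t)\beta I+tT,\qquad g_t=(1-t)\delta I+tg,\qquad P_t=tP_K.$$

At a zero $(u,z)$ of one of these maps we have $g_t(u)=tP_Kz$, so

$$\sigma\|u\|\le\sup_{x\in K}\|x\|+\|g(0)\|.$$

Hence $z=g_t(u)-T_tu$ is also bounded independently of $t$. By Lemma 3.2, $\Psi$ is essential on every sufficiently large ball about the origin. In particular it has a zero.

**Compactness:** The zero set is closed and bounded. By (3.3), every sequence in it has a subsequence with defect zero, that is, a strongly convergent subsequence. ∎

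**Remark 3.1:** Uniqueness can fail for every $\theta>\pi/2$, even on the unit ball. Choose distinct unit vectors $x,x'$ so close that $\angle(x-x',-x)<\theta$, and put $n=\|x-x'\|x$. There are a vector $u$ and plane rotations $R_1,R_2$, through angles at most $\theta_1,\theta_2$, with $R_1u=-n$ and $R_2u=x-x'$. For $T=R_1$ and $g=x'+R_2$, both $0$ and $u$ are solutions.

For unbounded sets the condition (3.1) cannot be relaxed, even when the set contains no ray.

**Theorem 3.2:** *Let $K\ne H$ be unbounded and let $\theta>\pi/2$. Then $S(T,g,K)=\emptyset$ for some $T\in\mathcal M(\alpha,\beta)$ and $g\in\mathcal M(\sigma,\delta)$.*

**Proof:** Translating $K$ and $g$ together, we may assume $0\in K$. Choose $\varphi_i\in(0,\theta_i)$ with $\varphi_1+\varphi_2=\pi/2$, and $\eta\in(0,1/8]$ with

$$\frac{\cos\varphi_i-20\eta}{1+20\eta}\ge\cos\theta_i\qquad(i=1,2).$$

*Step 1.* We find a unit vector $p$ with $c_0:=\sup_{x\in K}\langle x,p\rangle<\infty$, and points $y_k\in K$ with $\|y_k\|\to\infty$, such that the sequence $d_k=y_k/\|y_k\|$ is constant or weakly null and $|\langle d_k,p\rangle|\le\eta/2$.

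Let $C$ be the recession cone of $K$. Its polar $C^\circ$ is the closure of the barrier cone $\{p:\sup_K\langle\cdot,p\rangle<\infty\}$, which is nontrivial because $K\ne H$.

If $C=\{0\}$, take any unit $p$ in the barrier cone and any $y_k\in K$ with $\|y_k\|\to\infty$. All weak cluster points of $(d_k)$ lie in $C$, so $d_k\rightharpoonup0$, and we discard finitely many terms.

If $C\ne\{0\}$, connectedness of $H\setminus\{0\}$ gives a point $z\notin C\cup C^\circ$. Then $P_Cz$ and $z-P_Cz\in C^\circ$ are nonzero and orthogonal. Take $y_k=(k+1)P_Cz$, and take $p$ in the barrier cone close to the direction of $z-P_Cz$.

*Step 2.* Let $e_k$ be the normalized projection of $d_k$ on $p^\perp$. Then $\|e_k-d_k\|\le\eta$, and $(e_k)$ is constant or weakly null. Put $r_k=(1+c_0/\eta)\exp(k\pi/\eta)$ for $k\ge0$. After passing to a subsequence of $(y_k)$, we have

$$\langle e_k,e_{k+1}\rangle\ge-\tfrac12,\qquad\|y_k\|\ge2r_{k+1}/\eta.$$

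For $\rho\in[r_k,r_{k+1}]$, let $e(\rho)$ move from $e_k$ to $e_{k+1}$ along the shorter great circle arc, at constant speed in $\log\rho$. Then $e(\rho)\perp p$ and $\rho\|e'(\rho)\|\le\eta$. Also $e(\rho)=ae_k+be_{k+1}$ with $a,b\ge0$ and $a+b\le2$. The point $y(\rho)=(\rho/\eta)(ad_k+bd_{k+1})$ is a convex combination of $0,y_k,y_{k+1}$. Therefore

$$y(\rho)\in K,\qquad\|y(\rho)-(\rho/\eta)e(\rho)\|\le2\rho.\tag{3.5}$$

*Step 3.* With $e=e(\rho)$, consider the plane rotation

$$R(\varphi,\rho)u=u+(\cos\varphi-1)\big(\langle u,p\rangle p+\langle u,e\rangle e\big)+\sin\varphi\,\big(\langle u,e\rangle p-\langle u,p\rangle e\big).$$

It satisfies $R(\pi/2,\rho)e=p$, and $\|\partial_\rho R\|\le4\eta/\rho$ for $|\varphi|\le\pi/2$. Writing $\rho=r_0+\|u\|$, define

$$g(u)=R(\varphi_2,\rho)u,\qquad Tu=R(-\varphi_1,\rho)u-8\eta\rho\,e(\rho).$$

Along a line with unit direction $v$, the derivatives of $g$ and $T$ differ almost everywhere from $R(\varphi_2,\rho)v$ and $R(-\varphi_1,\rho)v$ by at most $4\eta+8\eta(1+\eta)\le20\eta$. Integration gives $T\in\mathcal M(\cos\varphi_1-20\eta,1+20\eta)$, and likewise for $g$ with $\varphi_2$.

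Suppose $g(u)\in K$. Then

$$\langle Tu,e(\rho)\rangle=\langle g(u),p\rangle-8\eta\rho\le c_0-8\eta\rho\le-7\eta\rho .$$

Since $\|Tu\|\le2\rho$ and $\|g(u)\|\le\rho$, (3.5) yields

$$\langle Tu,y(\rho)-g(u)\rangle\le-7\rho^2+2\rho(2\rho+\rho)<0.$$

So there is no solution. Remark 2.2 completes the proof. ∎

## 4. SENSITIVITY ANALYSIS

Let the parameter $\lambda$ range over a metric space, and fix a value $\bar\lambda$. We make two assumptions.

**(A1)** For every $\lambda$, we have $T_\lambda\in\mathcal M(\alpha,\beta)$ and $g_\lambda\in\mathcal M(\sigma,\delta)$, and $K_\lambda$ is nonempty, bounded, closed and convex with $\omega(K_\lambda)\le\omega$. Here $\omega\le\pi/2$ is fixed and $\theta+\omega<\pi$.

**(A2)** As $\lambda\to\bar\lambda$, we have $T_\lambda\to T_{\bar\lambda}$ and $g_\lambda\to g_{\bar\lambda}$ pointwise, and the Hausdorff distance $d_H(K_\lambda,K_{\bar\lambda})$ tends to $0$.

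Write $S(\lambda)=S(T_\lambda,g_\lambda,K_\lambda)$. Let $\Psi_\lambda$ be the map (3.2) for these data, and put $\bar\Psi=\Psi_{\bar\lambda}$. Both assumptions are in force in the next two lemmas.

**Lemma 4.1:** *Let $\lambda_k\to\bar\lambda$ and $t_k\in[0,1]$, and let $(w_k)$ be bounded with $(1-t_k)\bar\Psi w_k+t_k\Psi_{\lambda_k}w_k=0$. Then a subsequence of $(w_k)$ converges to a zero of $\bar\Psi$. Consequently, if $\bar\Psi$ is essential on $U$, so is $\Psi_\lambda$ for all $\lambda$ near $\bar\lambda$.*

**Proof:** For $x=P_Kz$ and $x'=P_{K'}z$ we have $\langle z-x,x'-x\rangle\le d_H(K,K')\|z-x\|$. Adding the symmetric inequality gives the familiar estimate

$$\|P_Kz-P_{K'}z\|^2\le d_H(K,K')\big(\operatorname{dist}(z,K)+\operatorname{dist}(z,K')\big).\tag{4.1}$$

So the projections converge uniformly on bounded sets, and (3.3) gives $[w_k]=0$. The strong limit is a zero of $\bar\Psi$, because the maps are uniformly Lipschitz and converge pointwise.

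If $\bar\Psi$ has no zero on $\partial U$, it follows that for $\lambda$ near $\bar\lambda$ no map on the segment from $\bar\Psi$ to $\Psi_\lambda$ has one. Lemma 3.2 gives the last assertion. ∎

**Lemma 4.2:** *The zero set $Z$ of $\bar\Psi$ has a connected component $Y$ such that every neighborhood of $Y$ contains a bounded open set on which $\bar\Psi$ is essential.*

**Proof:** We first note a splitting property. Suppose $\bar\Psi$ is essential on $U$, and $U^1,\dots,U^m$ are disjoint open subsets of $U$ covering $Z\cap U$. Then $\bar\Psi$ is essential on some $U^i$. Indeed, it has no zero on any $\partial U^i$. If each $U^i$ had a map $h_i$ violating Definition 3.1, then $\bar\Psi w=\sum_ih_i(w)$ would have no solution in $U$.

Since $Z$ is compact, the open set $Z_n=\{w:\operatorname{dist}(w,Z)<1/n\}$ has finitely many components. Start from a large ball containing $Z_1$ on which $\bar\Psi$ is essential. The splitting property gives components $U_n$ of $Z_n$, with $U_1\supset U_2\supset\cdots$, on which $\bar\Psi$ is essential.

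The sets $Y_n=Z\cap U_n$ are nonempty, decreasing, and both open and closed in $Z$. So $Y=\bigcap_nY_n$ is nonempty and compact. As $U_n$ lies within distance $1/n$ of $Y_n$, every neighborhood of $Y$ contains $U_n$ for large $n$. Each $U_n$ is connected and contains $Y$, so $Y$ is connected. Being also an intersection of open and closed subsets of $Z$, it is a component of $Z$. ∎

These lemmas lead to the sensitivity theorem.

**Theorem 4.1:** *Assume (A1) and (A2). Then every $S(\lambda)$ is nonempty and compact, and the following hold.*

*(a) $\sup\{\operatorname{dist}(u,S(\bar\lambda)):u\in S(\lambda)\}\to0$ as $\lambda\to\bar\lambda$.*

*(b) There is a connected component $S_0$ of $S(\bar\lambda)$, depending only on the data at $\bar\lambda$, such that $\inf\{\operatorname{dist}(u,S_0):u\in S(\lambda)\}\to0$. In particular, if $S(\bar\lambda)$ is at most countable, one can choose $u(\lambda)\in S(\lambda)$ continuous at $\bar\lambda$.*

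*(c) Let $\bar u\in S(\bar\lambda)$ and $\bar z=g_{\bar\lambda}(\bar u)-T_{\bar\lambda}\bar u$. Suppose that $T_{\bar\lambda},g_{\bar\lambda}$ have Fréchet derivatives $T',g'$ at $\bar u$, that $P_{K_{\bar\lambda}}$ has a Fréchet derivative $P'$ at $\bar z$, and that $g'v=P'(g'v-T'v)$ only for $v=0$. Then there are an open ball $X$ about $\bar u$ and a constant $C$ such that, for $\lambda$ near $\bar\lambda$, the set $S(\lambda)\cap X$ is nonempty and each of its points satisfies $\|u-\bar u\|\le C\varepsilon(\lambda)$, where*

$$\varepsilon(\lambda)=\sup_{\|v-\bar u\|\le1,\ \|z-\bar z\|\le1}\Big(\|T_\lambda v-T_{\bar\lambda}v\|+\|g_\lambda(v)-g_{\bar\lambda}(v)\|+\|P_{K_\lambda}z-P_{K_{\bar\lambda}}z\|\Big).$$

*Thus these solutions are Lipschitz continuous at $\bar\lambda$ if $\varepsilon$ is.*

**Proof:** The first assertion is Theorem 3.1.

(a) If $\lambda_k\to\bar\lambda$, the sets $K_{\lambda_k}$ and the vectors $T_{\lambda_k}(0)$, $g_{\lambda_k}(0)$ are uniformly bounded. As in the proof of Theorem 3.1, so are the zeros of $\Psi_{\lambda_k}$. Apply Lemma 4.1 with $t_k=1$.

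(b) The map $(u,z)\mapsto u$ is a homeomorphism of $Z$ onto $S(\bar\lambda)$. Let $S_0$ be the image of the component $Y$ from Lemma 4.2, and apply the last assertion of Lemma 4.1. If $S(\bar\lambda)$ is at most countable, then $S_0$ is a single point.

(c) The derivative of $\bar\Psi$ at $\bar w=(\bar u,\bar z)$ is

$$L(v,y)=(g'v-P'y,\ T'v+y-P'y),$$

which is injective by assumption. The maps $y\mapsto r^{-1}\big(P_{K_{\bar\lambda}}(\bar z+ry)-P_{K_{\bar\lambda}}\bar z\big)$ belong to $\mathcal P(\omega)$ and tend to $P'$ uniformly on bounded sets as $r\downarrow0$. Hence $P'\in\mathcal P(\omega)$. Also $T'\in\mathcal M(\alpha,\beta)$ and $g'\in\mathcal M(\sigma,\delta)$. So $L$ and $L(\cdot-\bar w)$ belong to $\mathcal A$.

By (3.3), if a linear map in $\mathcal A$ sends a bounded sequence to a convergent one, that sequence has a convergent subsequence. Such a map therefore has closed range and finite-dimensional kernel. The index is constant along continuous paths of such operators [11, Ch. IV, §5]. The segment from $\Psi_*$ to $L$ shows that $L$ has index zero, and so $L$ is invertible.

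Choose $a>0$ with $\|Lw\|\ge2a\|w\|$ for all $w$, and $r\in(0,1]$ with

$$\|\bar\Psi w-L(w-\bar w)\|\le a\|w-\bar w\|\qquad\text{for }\|w-\bar w\|\le r.$$

By Lemma 3.2, $\bar\Psi$ is essential on each open ball about $\bar w$ of radius at most $r$. Let $X$ have radius $r'<r/(1+\beta+\delta)$. By Lemma 4.1, $S(\lambda)\cap X\ne\emptyset$ for $\lambda$ near $\bar\lambda$.

For $\lambda$ sufficiently near $\bar\lambda$ and any $u\in S(\lambda)\cap X$, the zero $w=(u,g_\lambda(u)-T_\lambda u)$ of $\Psi_\lambda$ lies within $r$ of $\bar w$. Therefore

$$a\|w-\bar w\|\le\|\bar\Psi w\|=\|\bar\Psi w-\Psi_\lambda w\|\le2\varepsilon(\lambda).\qquad∎$$

**Remark 4.1:** If $\theta<\pi/2$, the sets may be unbounded. In that case (2.5), applied to the data at $\lambda$ with $v=\bar u$, gives continuity and Lipschitz estimates of the kind found in [6, 14]. Those papers need only local assumptions on the operators and continuity of the projection at one point. Our assumptions (A1) and (A2) are stronger in these two respects, and they cover the range $\pi/2\le\theta<\pi-\omega$, where the contraction argument is unavailable.

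We next show that the threshold is exact for each individual bounded set.

**Theorem 4.2:** *Let $K$ be bounded and $\theta+\omega(K)>\pi$. Then there are $T\in\mathcal M(\alpha,\beta)$, $g\in\mathcal M(\sigma,\delta)$, vectors $\lambda_j\to0$ in $H$, and $v_j\in S(T-\lambda_j,g,K)$ such that*

$$S(T,g,K)=\{\bar u\}\qquad\text{and}\qquad\inf_j\|v_j-\bar u\|>0.$$

**Proof:** *Step 1.* Since (2.3) fails for the angle $\pi-\theta$, there are $x_k\rightharpoonup x$ and $n_k\rightharpoonup n$, with $n_k\in N_K(x_k)$, whose defects are nonzero and make an angle $\omega'\in(\pi-\theta,\pi/2]$. Rescaling the $n_k$, we may assume that both defects have the same norm $a$.

After passing to a subsequence, there are mutually orthogonal planes $E_k$ and vectors $a_k,b_k\in E_k$, of norm $a$ and at angle $\omega'$, such that

$$x_k=x+a_k+o(1),\qquad n_k=n+b_k+o(1).$$

Indeed, choose the $k$th terms so late that the projections of $x_k-x$ and $n_k-n$ on the earlier planes are $o(1)$. Remove these projections, let $E_k$ be the span of the remainders, and correct the lengths and the angle inside $E_k$ by $o(1)$.

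Write $\pi-\omega'=\varphi_1+\varphi_2$ with $0<\varphi_i<\theta_i$. Let $p_k\in E_k$ have norm $a$ and make the angle $\varphi_2$ with $a_k$ and the angle $\varphi_1$ with $-b_k$. Let $G$ be the orthogonal map that rotates each $E_k$ so that $Gp_k=a_k$, and fixes the orthogonal complement of all the planes. Put

$$g(u)=x+Gu,\qquad T_0u=u-n.$$

Then $g\in\mathcal M(\cos\varphi_2,1)$ and $T_0\in\mathcal M(1,1)$. By Lemma 2.3, for each $f\in H$ the set $S(T_0+f,g,K)$ is one point, which depends continuously on $f$. Call this point $\bar u$ when $f=0$.

*Step 2.* Choose $\eta>0$ with $(\cos\varphi_1-2\eta)/(1+2\eta)\ge\cos\theta_1$. For sufficiently small $\varepsilon\in(0,a/2)$ there is a $C^1$ function $\kappa:[0,\infty)\to[0,1]$ that vanishes on $[0,\varepsilon]$, equals $1$ on $[a/2,\infty)$, and satisfies $r|\kappa'(r)|\le\eta$.

Let $Q_k$ be the orthogonal projection on $E_k$, and let $R_k$ be the rotation of $E_k$ with $R_kp_k=-b_k$. Define

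$$C_k(u)=\kappa(\|Q_ku\|)(R_k-I)Q_ku.$$

For each $u$, only finitely many $C_k(u)$ are nonzero. For $s\in[0,1]$, the derivative of $I+sC_k$ on $E_k$ is within $2\eta$ of a convex combination of $I$ and $R_k$. Since the planes are orthogonal,

$$T_0+\sum_ks_kC_k\in\mathcal M(\cos\varphi_1-2\eta,\,1+2\eta)\qquad\text{whenever all } s_k\in[0,1].\tag{4.2}$$

From now on we use only indices $k$ with $\|Q_k\bar u\|<\varepsilon/2$. These $C_k$ vanish within distance $\varepsilon/2$ of $\bar u$. So $\bar u$ is a solution for every operator (4.2), and any other solution is at distance at least $\varepsilon/2$ from $\bar u$.

The points $u_k=g^{-1}(x_k)=p_k+o(1)$ satisfy

$$T_0u_k+C_k(u_k)=-n_k+o(1).\tag{4.3}$$

For large $k$ we have $\|u_k-\bar u\|\ge\varepsilon/2$. For each fixed $i$, we also have $C_i(u_k)=0$ for large $k$.

*Step 3.* We construct $T_j=T_{j-1}+s_jC_{k_j}$, with $s_j\in[0,1]$, together with $\lambda_j$ and $v_j$, such that

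$$S(T_j,g,K)=\{\bar u\},\quad v_j\in S(T_j-\lambda_j,g,K),\quad\|\lambda_j\|\le1/j,\quad\|v_j-\bar u\|\ge\varepsilon/2.$$

By (4.3), we can choose $k=k_j$ larger than all earlier indices, with $C_k(v_i)=0$ for $i<j$, with $\|u_k-\bar u\|\ge\varepsilon/2$, and such that

$$\mu:=T_{j-1}u_k+C_k(u_k)+n_k$$

has norm at most $1/j$. Let $J$ be the set of $s\in[0,1]$ for which $T_{j-1}+sC_k$ has a solution other than $\bar u$. Then $0\notin J$.

The set $J$ is closed. To see this, note that such solutions $v$ are bounded, because $g(v)\in K$. Each $v$ is the solution for $T_0+f$ with $f=(T_{j-1}+sC_k-T_0)(v)$, and these vectors $f$ form a bounded subset of a finite-dimensional space. So the solutions $v$ form a relatively compact set. Their limits are again solutions, at distance at least $\varepsilon/2$ from $\bar u$.

If $J$ is empty, take $s_j=1$, $v_j=u_k$ and $\lambda_j=\mu$. Otherwise let $s^*=\min J>0$, and let $v_j\ne\bar u$ be a solution for $s^*$. Take $s_j\in[0,s^*)$ so close to $s^*$ that $\lambda_j=(s_j-s^*)C_k(v_j)$ has norm at most $1/j$.

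Finally, put $T=T_0+\sum_js_jC_{k_j}$. At each point, $T$ agrees with $T_j$ for all large $j$, so $S(T,g,K)=\{\bar u\}$. Also $Tv_j=T_jv_j$ by the choice of the later indices. Now apply (4.2) and Remark 2.2. ∎

## 5. SPECIAL CASES AND THE COMPLEMENTARITY PROBLEM

We first determine the sets for which the constants need no restriction. A nonempty bounded closed convex set is called a *set of revolution* if, for some finite-dimensional subspace $E$, it is invariant under all orthogonal maps of $H$ that fix $E$ pointwise.

**Theorem 5.1:** *A bounded set $K$ has $\omega(K)=0$ if and only if it is a Hausdorff limit of sets of revolution.*

**Proof:** In finite dimension both conditions always hold, so let $\dim H=\infty$.

Suppose $K$ is a set of revolution with axis $E$, and let $Q$ be the projection on $E^\perp$. If $n\in N_K(x)$, then $\langle n,Ox-x\rangle\le0$ for every orthogonal $O$ fixing $E$ pointwise. This gives $\langle Qn,Qx\rangle=\|Qn\|\|Qx\|$.

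For bounded sequences with $n_k\in N_K(x_k)$ we can therefore write $Qx_k=r_ke_k$ and $Qn_k=s_ke_k$, with unit vectors $e_k$ and $r_k,s_k\ge0$. We may assume $r_k\to r$ and $s_k\to s$. Since $E$ is finite-dimensional, $[x_k]=r[e_k]$ and $[n_k]=s[e_k]$. Thus $\omega(K)=0$. This property passes to Hausdorff limits by (4.1) and Lemma 2.1.

Conversely, let $\omega(K)=0$, and fix $R,\varepsilon>0$. We claim that some finite-dimensional $E$ satisfies

$$|\langle P_Kz,v\rangle|\le\varepsilon\|v\|\qquad\text{whenever }\|z\|\le R,\ v\perp E,\ v\perp z.\tag{5.1}$$

Otherwise induction gives an orthonormal sequence $(v_k)$ and points $\|z_k\|\le R$ with $\langle z_k,v_k\rangle=0$ and $\langle P_Kz_k,v_k\rangle>\varepsilon$. Then $\langle[z_k],[v_k]\rangle=0$ and $\langle[P_Kz_k],[v_k]\rangle\ge\varepsilon$. But (2.4) with $\omega=0$ makes $[P_Kz_k]$ a multiple of $[z_k]$, a contradiction.

The function $F(z)=\max_{x\in K}\big(\langle z,x\rangle-\frac12\|x\|^2\big)$ has gradient $P_K$. Let $\|z\|\le R$, and let $O$ be orthogonal and fix $E$ pointwise. Then $z$ and $Oz$ are joined by a circular arc of length at most $\pi R$, whose tangent is orthogonal to $E$ and to the position vector. By (5.1),

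$$|F(z)-F(Oz)|\le\pi R\varepsilon.$$

Let $s_K$ be the support function of $K$, and put $D=\sup_{x\in K}\|x\|$. Since $0\le s_K(p)-F(Rp)/R\le D^2/(2R)$, we obtain

$$|s_K(p)-s_K(Op)|\le\pi\varepsilon+D^2/(2R)\qquad(\|p\|\le1).$$

The closed convex hull of $\bigcup_OO(K)$ is a set of revolution with support function $\sup_Os_K(Op)$. Its Hausdorff distance from $K$ is at most $\pi\varepsilon+D^2/(2R)$, which can be made arbitrarily small. ∎

**Corollary 5.1:** *For $K\ne H$, the following are equivalent.*

*(i) For all strongly monotone Lipschitz operators $T,g:H\to H$, the set $S(T,g,K)$ is nonempty, and*

$$\sup\{\operatorname{dist}(u,S(T,g,K)):u\in S(T-\lambda,g,K)\}\to0\qquad\text{as }\lambda\to0\text{ in }H.$$

*(ii) $K$ is a Hausdorff limit of sets of revolution.*

**Proof:** By Theorem 5.1, (ii) means $\omega(K)=0$. Since always $\theta<\pi$, Theorem 4.1 then gives (i). If $\omega(K)>0$, choose constants with $\theta>\pi-\omega(K)$ and apply Theorem 3.2 or Theorem 4.2. ∎

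Condition (ii) holds for compact convex sets, for nonempty bounded intersections of finitely many closed balls and half-spaces, and for the sum of such an intersection and a compact convex set.

Smooth strongly convex constraints also give a gain over the classical range. For $0<m\le M$, put

$$\omega_{m,M}=\arcsin\frac{M-m}{M+m}=\arccos\frac{2\sqrt{mM}}{m+M}<\frac\pi2.$$

This is the classical angle of a positive operator with spectral bounds $m$ and $M$.

**Theorem 5.2:** *Let $K=\{x:f_i(x)\le0,\ i=1,\dots,N\}$ be bounded, where the $f_i$ are convex and continuously differentiable and $f_i(x_0)<0$ for some $x_0$ and all $i$. Suppose $\nabla f_i=\nabla\psi_i+C_i$, where $\nabla\psi_i\in\mathcal M(m,M)$ and $C_i$ maps bounded sets to relatively compact sets. Then $\omega(K)\le\omega_{m,M}$.*

**Proof:** Let $(x_k)$ and $(n_k)$ be bounded with $n_k\in N_K(x_k)$. By the multiplier rule, $n_k=\sum_it_{k,i}\nabla f_i(x_k)$, where $t_{k,i}\ge0$ and $t_{k,i}f_i(x_k)=0$. Convexity gives

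$$\langle n_k,x_k-x_0\rangle\ge\sum_it_{k,i}|f_i(x_0)|.$$

So the multipliers are bounded, and we may assume $t_{k,i}\to t_i$. Then $[n_k]=\sum_it_i\tau_i$, where $\tau_i=[\nabla\psi_i(x_k)]$.

Every gradient $\nabla\psi\in\mathcal M(m,M)$ satisfies the standard inequality

$$(m+M)\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\ge mM\|x-y\|^2+\|\nabla\psi(x)-\nabla\psi(y)\|^2;$$

see, for example, [19, Lemma 3.4]. Arguing as in Lemma 2.2, with $\xi=[x_k]$, we get

$$(m+M)\langle\tau_i,\xi\rangle\ge mM\|\xi\|^2+\|\tau_i\|^2\ge2\sqrt{mM}\,\|\xi\|\|\tau_i\|.$$

Multiplying by $t_i$ and summing gives (2.3) with $\omega=\omega_{m,M}$. ∎

For ellipsoids this bound is exact, and above the threshold existence itself can fail.

**Theorem 5.3:** *Let $\dim H=\infty$ and $K=\{x:\langle Ax,x\rangle\le1\}$, where $A$ is bounded, self-adjoint and strongly monotone. Let $m$ and $M$ be the least and greatest points of the essential spectrum of $A$. Then $\omega(K)=\omega_{m,M}$.*

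*If $\theta+\omega(K)>\pi$, there are affine operators $T\in\mathcal M(\alpha,\beta)$, $g\in\mathcal M(\sigma,\delta)$ and a vector $q$ such that $S(T,g,K)$ is a single point, while $S(T-\lambda q,g,K)$ is empty for all sufficiently small real $\lambda\ne0$.*

**Proof:** The operator $A$ is a compact perturbation of a self-adjoint operator with spectrum in $[m,M]$. So $\omega(K)\le\omega_{m,M}$ by Theorem 5.2. We construct $T,g,q$ whenever $\theta+\omega_{m,M}>\pi$, which forces $m<M$. By Theorem 3.1, this also proves $\omega(K)\ge\omega_{m,M}$.

Choose $\varphi_i\in(0,\theta_i)$ with $\varphi=\varphi_1+\varphi_2>\pi-\omega_{m,M}$, and $\varepsilon>0$ with $(\cos\varphi_1-\varepsilon)/(1+\varepsilon)>\cos\theta_1$. Let $R_\varphi$ be the rotation of $\mathbb R^2$ through $\varphi$, and let $\Delta=\operatorname{diag}(m,M)$. The matrix $R_{-\varphi}\Delta$ has determinant $mM$ and trace $(m+M)\cos\varphi<-2\sqrt{mM}$. It therefore has distinct negative eigenvalues $-1/t_1$ and $-1/t_2$, with unit eigenvectors $b_1$ and $b_2$.

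*Step 1.* Suppose that $m$ and $M$ are eigenvalues of infinite multiplicity. There is an $A$-invariant orthogonal decomposition

$$H=\mathbb Re\oplus(\mathbb R^2\otimes\ell^2)\oplus H_0,$$

with $\|e\|=1$, $Ae=me$, and $A=\Delta\otimes I$ on the middle summand. Identify $\ell^2$ with the real power series in a variable $s$ that have square summable coefficients. Let $V$ be multiplication by $s$, which is an isometry.

On the middle summand put $g=R_{-\varphi_2}\otimes I$ and $L=R_{\varphi_1}\otimes(I+\varepsilon V)$. Let both be the identity on the other summands. Define

$$Tu=Lu-(1+t_2m)m^{-1/2}e,\qquad q=R_\varphi b_2\otimes(1-s).$$

Then $g\in\mathcal M(\cos\varphi_2,1)$ and $T\in\mathcal M(\cos\varphi_1-\varepsilon,1+\varepsilon)$.

With $x=g(u)$, the point $u$ belongs to $S(T-\lambda q,g,K)$ exactly when there is $t\ge0$ with

$$Tu-\lambda q+tAx=0,\qquad\langle Ax,x\rangle\le1,\qquad t(1-\langle Ax,x\rangle)=0.\tag{5.2}$$

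Write $x=x_ee+b_1\otimes y_1+b_2\otimes y_2+x'$ with $x'\in H_0$. The equation in (5.2) gives $(I+tA)x'=0$ and $(1-t/t_1+\varepsilon s)y_1=0$, so $x'=0$ and $y_1=0$. Its remaining components are

$$\sqrt m\,x_e=\frac{1+t_2m}{1+tm},\qquad\varepsilon(s-\tau)y_2(s)=\lambda(1-s),\qquad\text{where }\tau=\frac{t-t_2}{\varepsilon t_2}.$$

Feasibility requires $mx_e^2\le1$, so $t\ge t_2>0$ and hence $\langle Ax,x\rangle=1$. If $\lambda=0$, then $y_2=0$ and $t=t_2$, which gives exactly one solution.

Let $\lambda\ne0$. For $0\le\tau<1$, evaluating at $s=\tau$ gives a contradiction. For $\tau\ge1$ we have $|1-s|\le|\tau-s|$ on the complex unit disc, so $\|y_2\|\le|\lambda|/\varepsilon$. Then

$$\langle Ax,x\rangle\le\Big(\frac{1+t_2m}{1+(1+\varepsilon)t_2m}\Big)^2+\frac{M\lambda^2}{\varepsilon^2}<1$$

for small $\lambda$, again a contradiction.

*Step 2.* For general $A$, the spectral subspaces of $[m-\eta,m+\eta]$ and $[M-\eta,M+\eta]$ are infinite-dimensional for every $\eta>0$. For small $\eta$, let $A_0$ equal $mI$ and $MI$ on these subspaces and equal $A$ on their orthogonal complement. Let $K_0$ be the ellipsoid of $A_0$.

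The self-adjoint operator $D=(AA_0^{-1})^{1/2}$ satisfies $K=D^{-1}K_0$, and $\|D-I\|\to0$ as $\eta\to0$. If $T,g,q$ are given by Step 1 for $K_0$, then

$$S(DT-\lambda Dq,\ D^{-1}g,\ K)=S(T-\lambda q,\ g,\ K_0).$$

The constants in Step 1 do not depend on $\eta$, and their ratios strictly exceed $\cos\theta_1$ and $\cos\theta_2$. So Remark 2.2 applies to $DT$ and $D^{-1}g$ when $\eta$ is small. ∎

**Remark 5.1:** For example, $\alpha/\beta=\sigma/\delta=1/2$ gives $\theta=2\pi/3$, outside the classical range. All such problems are solvable on an ellipsoid with $M/m<7+4\sqrt3$, and some are unsolvable if $M/m>7+4\sqrt3$. For an arbitrary bounded set above its threshold, we have proved instability only, and we do not assert that existence fails.

**Remark 5.2:** If $K$ is a closed convex cone with dual cone $K^*$, then (2.1) becomes the general complementarity problem

$$g(u)\in K,\qquad Tu\in K^*,\qquad\langle Tu,g(u)\rangle=0.$$

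It is uniquely solvable for $\theta<\pi/2$ by Lemma 2.3. By Theorem 3.2, for every cone other than $\{0\}$ and $H$ and all constants with $\theta>\pi/2$, some problem with those constants has no solution.
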